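# Sharp bounds on metastability in the extended Zermelo model

Claude

*Autonomous unpublished manuscript*

In 2000, Conner and Grant extended Zermelo's ranking model by adding comparisons of small weight $\varepsilon$ between all pairs of objects. They reported that the perturbed strengths are slow to compute and suggested metastability as the cause. In this paper, we determine the worst case for the Zermelo–Ford iteration with simultaneous updates and equal initial strengths. For every fixed outcome matrix, all strict inequalities of the extended ranking are displayed correctly after $O(\varepsilon^{-3/2}\log(1/\varepsilon))$ steps. A tournament with six objects and six comparisons shows that this is sharp. We also find the largest relaxation time over real outcome matrices, up to absolute constants, when $\varepsilon$ is small relative to the total weight. On four or more objects, no other fixed pattern of artificial comparisons lowers its exponent $3/2$. On five or more, omitting a single pair raises the exponent to at least $2$.

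## 1 Introduction

Consider $n\ge2$ objects and a nonnegative *outcome matrix* $A=(a_{ij})$ with zero diagonal, where $a_{ij}$ records the wins of object $i$ over object $j$. Zermelo's model [16], also associated with Bradley and Terry [3], assigns positive strengths to the objects when $A$ is irreducible. To treat arbitrary $A$, Conner and Grant [5] set $b_{ij}=a_{ij}+\varepsilon$ for $i\ne j$ and chose $r(\varepsilon)$ to maximize

$$\prod_{i\ne j}\left(\frac{r_i}{r_i+r_j}\right)^{b_{ij}}.$$

They proved that the ordering induced by $r(\varepsilon)$ is the same for all small $\varepsilon>0$. We call it the *extended ranking*.

The classical way of computing the strengths goes back to Zermelo and to Ford [8]. Put $W_i=\sum_{j\ne i}b_{ij}$ and $m_{ij}=b_{ij}+b_{ji}$. We study the version in which all objects are updated at once:

$$r_i^{t+1}=W_i\Big/\sum_{j\ne i}\frac{m_{ij}}{r_i^t+r_j^t}.\tag{1.1}$$

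Conner and Grant [5, §4.2] found their approximations slow to converge for small $\varepsilon$, and compared this with the slow motion of phase boundaries. In that setting, the motion can be slower than every power of the small parameter [4]. Our question is how slow it can be here.

Global rates for (1.1) were obtained by Vojnovic, Yun and Zhou [14] and, through matrix balancing, by Qu, Galichon, Gao and Ugander [13]. Their constants deteriorate as the strengths spread out. For example, the bound in [14] contains a factor at least as large as the ratio of the greatest strength to the least. When each object has beaten the next once, that ratio has order $\varepsilon^{-(n-1)}$. Han, Lu and Xu [10] express the local convergence factor of (1.1), and of Newman's variants [12], through a matrix evaluated at the unknown solution. We know of no earlier bound whose exponent is independent of the tournament.

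Such a bound does exist, and the best exponent is $3/2$. Set

$$N=\sum_{i\ne j}b_{ij},\qquad K=N/\varepsilon,\qquad x^t=\log r^t,\qquad x^*=\log r(\varepsilon).$$

For fixed $A\neq0$, $K$ has order $1/\varepsilon$. Since only ratios of strengths matter, we measure the error by

$$D_t=\operatorname{osc}(x^t-x^*),\qquad\text{where }\operatorname{osc}y=\max_iy_i-\min_iy_i.$$

We refer to $x^0=0$ as the *uniform start*. Unless a dependence is indicated, $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Theorem 1.1** *For every $A$, every $\varepsilon>0$, every $\delta\in(0,1]$ and every start, $D_t\le\delta$ whenever*

$$t\ge C\left(KD_0+K^{3/2}\log(n/\delta)\right).$$

*For the uniform start, the term $KD_0$ may be omitted.*

This gives the exact worst-case order of the time needed to find the ranking.

**Theorem 1.2** *Let (1.1) be run from the uniform start.*

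1. *For each $A$ there is $C_A$ such that the following holds for all small $\varepsilon$. If $i$ is strictly above $j$ in the extended ranking, then $r_i^t>r_j^t$ for all $t\ge C_A\,\varepsilon^{-3/2}\log(1/\varepsilon)$.*
2. *Let $n=6$, and let the nonzero entries of $A$ be*
$$a_{13}=a_{14}=a_{23}=a_{34}=a_{56}=a_{65}=1.$$
*Then object 1 alone is first in the extended ranking. For all small $\varepsilon$, however, $r_2^t>r_1^t$ at some step $t\ge c\,\varepsilon^{-3/2}\log(1/\varepsilon)$.*

In this example, object 1 has the record of object 2 together with one extra win. That win raises its rank in the model, but it also makes the iteration move object 1 more slowly.

We can determine the dependence on $n$ as well. Write the local convergence factor of (1.1) as $1-1/\tau$, and call $\tau$ the *relaxation time*.

**Theorem 1.3** *Let $n\ge8$ and $K\ge Cn^6$. The supremum of $\tau$ over all nonnegative real outcome matrices on $n$ objects with $N/\varepsilon=K$ lies between two absolute positive multiples of*

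$$K^{3/2}\sqrt{\frac{\log n}{n}}.$$

In §2, we prove Theorem 1.1 and the first part of Theorem 1.2. In §3, we analyse the six-object example, and we show that lowering $\varepsilon$ gradually during the iteration does not improve the exponent. In §4, we prove Theorem 1.3, with a lower bound that covers other diagonally scaled iterations. Finally, in §5, we consider other perturbations.

## 2 Proofs of the upper bounds

Let $\sigma(u)=1/(1+e^{-u})$, so that $e^{-|u|}/4\le\sigma'(u)\le e^{-|u|}$. The log-likelihood $F(x)=\sum_{i\ne j}b_{ij}\log\sigma(x_i-x_j)$ is concave, with gradient

$$g_i(x)=\sum_{j\ne i}\big[b_{ij}\sigma(x_j-x_i)-b_{ji}\sigma(x_i-x_j)\big]=W_i-E_i(x),$$

where $E_i(x)=\sum_{j\ne i}m_{ij}\sigma(x_i-x_j)$. The artificial comparisons contribute $-\varepsilon\sum_j\tanh((x_i-x_j)/2)$ to $g_i$. Define

$$w_{ij}=m_{ij}\sigma'(x_i^*-x_j^*),\qquad Q(y)=\sum_{i<j}w_{ij}(y_i-y_j)^2,$$

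$$\Delta(y)=F(x^*)-F(x^*+y),\qquad \Delta_t=\Delta(x^t-x^*),\qquad h(v)=v-1+e^{-v}.$$

Since $g(x^*)=0$, Taylor's formula gives, with $\ell_{ij}=x_i^*-x_j^*$,

$$\Delta(y)=\sum_{i<j}m_{ij}\,\beta(\ell_{ij},\ell_{ij}+y_i-y_j),\qquad\beta(u,v)=\int_u^v(v-s)\sigma'(s)\,ds.\tag{2.1}$$

As in Bach [1], the inequality $\sigma'(s)\ge\sigma'(u)e^{-|s-u|}$ yields

$$\Delta(y)\ge\sum_{i<j}w_{ij}\,h(|y_i-y_j|).\tag{2.2}$$

### 2.1 Properties of the iteration

The ingredients of the first lemma are known. Part 1 is the usual consequence of order preservation [6], part 2 is the minorization argument in Hunter [11], and part 3 parallels an analysis of Sinkhorn's algorithm [7].

**Lemma 2.1**

1. *$\max_i(x_i^t-x_i^*)$ is nonincreasing in $t$, and $\min_i(x_i^t-x_i^*)$ is nondecreasing.*
2. *$W_i(x_i^{t+1}-x_i^t)=g_i(x^t)+e_i^t$, where $e_i^t\ge0$ and $\sum_ie_i^t\le F(x^{t+1})-F(x^t)$.*
3. *$\Delta_t^2\le4ND_t^2(\Delta_t-\Delta_{t+1})$. In particular, $\Delta_t\le4ND_0^2/t$.*

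*Proof* The map (1.1) is order preserving, is homogeneous of degree one, and fixes $r(\varepsilon)$. This proves part 1.

Let $d=x^{t+1}-x^t$, so that $E_i(x^t)=W_ie^{-d_i}$. The identity in part 2 then holds with $e_i^t=W_ih(d_i)$. Applying $\log u\le u-1$ to each ratio $(r_i^{t+1}+r_j^{t+1})/(r_i^t+r_j^t)$ gives

$$F(x^{t+1})-F(x^t)\ge\sum_i\big[W_id_i-E_i(e^{d_i}-1)\big]=\sum_ie_i^t.$$

The same inequality with $u=\sqrt{E_i/W_i}$ gives $e_i^t\ge(\sqrt{W_i}-\sqrt{E_i})^2$. Since $\sum W_i=\sum E_i=N$, the Cauchy–Schwarz inequality implies $(\sum|g_i|)^2\le4N(\Delta_t-\Delta_{t+1})$. Concavity and $\sum g_i=0$ give $\Delta_t\le D_t\sum|g_i|$. This proves the first assertion of part 3. The second follows because $1/\Delta_t$ increases by at least $1/(4ND_0^2)$ at each step. □

### 2.2 Properties specific to the perturbed model

Dividing all the $b_{ij}$ by $\varepsilon$ does not change (1.1), so in this subsection we take $\varepsilon=1$ and $N=K$. Number the objects so that $x_1^*\ge\dots\ge x_n^*$, and put $c_k=k(n-k)$.

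**Definition** A pair $i<j$ has *length* $\ell_{ij}$, and it *spans gap $k$* if $i\le k<j$. It is a *bridge* if $b_{ij}\sigma(-\ell_{ij})\ge1/4$. We write $N_k$ for the sum of $b_{ij}$ over the bridges that span gap $k$.

The exponent $3/2$ comes from the next lemma. A gap can be crossed directly or by a detour over a bridge, and one of these routes uses artificial comparisons of at most half the length of the bridge.

**Lemma 2.2** *Each gap $k$ is spanned by a bridge. If the shortest such bridge has length $2\log\rho_k$, then $\rho_k^2\le4N_k/c_k$. Furthermore, $k$ and $k+1$ are joined by a path of at most three pairs, each with $w_{ij}\ge1/(8\rho_k)$.*

*Proof* Summing $g_i(x^*)=0$ over $i\le k$ gives

$$\sum_{i\le k<j}b_{ij}\sigma(-\ell_{ij})=\sum_{i\le k<j}b_{ji}\sigma(\ell_{ij})\ge c_k/2.$$

Pairs that are not bridges contribute at most $c_k/4$ to the left side. Hence a bridge exists, and $N_k\rho_k^{-2}\ge c_k/4$.

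Every pair has $w_{ij}\ge e^{-\ell_{ij}}/2$, and every bridge has $w_{ij}\ge1/8$. If $\ell_{k,k+1}\le\log\rho_k$, use the pair $(k,k+1)$ itself. Otherwise, let $(i,j)$ be the shortest bridge spanning the gap. Then $\ell_{ik}$ and $\ell_{k+1,j}$ are less than $\log\rho_k$, and we use the path $k,i,j,k+1$, omitting repeated objects. □

To control the iteration far from equilibrium, we need a nonlinear version of this estimate.

**Lemma 2.3** *For every $y\in\mathbf R^n$ and every gap $k$,*

$$|y_k-y_{k+1}|\le C\left(\log\big(1+\sqrt{\rho_k\Delta(y)}\big)+\Delta(y)\right).$$

*Proof* Write $z=|y_k-y_{k+1}|$, $\rho=\rho_k$ and $\Delta=\Delta(y)$. By (2.2) and Lemma 2.2, $h(z/3)\le8\rho\Delta$. If $\rho\Delta\le1$, this gives $z\le C\sqrt{\rho\Delta}$, which suffices. Assume, then, that $\rho\Delta>1$.

Consider any pair, with old length $u\ge0$ and new signed length $v=u+y_i-y_j$. We claim that

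$$v\ge-1-10\Delta,\tag{2.3}$$

and that

$$\min\{u,v\}\ge a:=-\log\Delta-4-10\Delta\qquad\text{if }|u-v|\ge1.\tag{2.4}$$

By (2.1), $\Delta\ge2\beta(u,v)$. If $v<-1$, integration over $[-1/2,0]$ gives $\Delta\ge|v|/10$, and both claims follow. Otherwise (2.3) is immediate and $\mu:=\min\{u,v\}\ge-1$. If $|u-v|\ge1$, integration over $[\mu,\mu+1]$ then gives $\Delta\ge e^{-\mu-2}/4$, and (2.4) follows.

Now let $(i,j)$ be the shortest bridge spanning gap $k$. Since $h(v)\ge v-1$, (2.2) gives $|y_i-y_j|\le1+8\Delta$. We may assume that $z>3+8\Delta$. Then one of the two outer pairs $(i,k)$ and $(k+1,j)$ changes length by at least 1, and so does $(k,k+1)$.

Apply (2.4) to these two pairs and (2.3) to the other outer pair. The three lengths add up to the length of the bridge. Hence the old and new lengths of $(k,k+1)$ both lie in

$$[\,a,\ 2\log\rho-a+2+18\Delta\,].$$

Thus $z\le2\log(\rho\Delta)+10+38\Delta$, which proves the lemma. □

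One bridge may serve many gaps. The following decomposition lets us add the estimates without counting it repeatedly.

**Lemma 2.4** *For every $y$ there are vectors $y^{(1)},\dots,y^{(n-1)}$ such that*

$$\sum_k\big|y_k^{(k)}-y_{k+1}^{(k)}\big|=\operatorname{osc}y,\qquad\sum_k\Delta(y^{(k)})\le\Delta(y),\qquad\sum_kQ(y^{(k)})\le Q(y).$$

*Proof* Let $J_k$ be the smallest interval containing $y_1,\dots,y_k$, and let $I_k$ be the closure of $J_{k+1}\setminus J_k$. Each nonempty $I_k$ is an interval lying between $y_k$ and $y_{k+1}$. These intervals have disjoint interiors and total length $\operatorname{osc}y$. Let $y_i^{(k)}$ be the point of $I_k$ nearest to $y_i$, and set $y^{(k)}=0$ if $I_k$ is empty. The first assertion follows.

For each $i$ and $j$, we have $y_i-y_j=\sum_k(y_i^{(k)}-y_j^{(k)})$, and the nonzero terms all have the same sign. A convex function that vanishes at 0 is superadditive on such terms. Applying this to each summand of (2.1) and of $Q$ proves the other assertions. □

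*Proof of Theorem 1.1* By Lemma 2.2,

$$\sum_k\rho_k\le2\sqrt K\sum_kc_k^{-1/2}\le2\pi\sqrt K.\tag{2.5}$$

Apply Lemma 2.3 to each $y^{(k)}$ and add. Using $\log(1+v)\le\min\{v,\sqrt v\}$, (2.5) and the Cauchy–Schwarz inequality, we obtain $\operatorname{osc}y\le\Psi(\Delta(y))$, where

$$\Psi(v)=C\left(v+\min\left\{(\sqrt Kv)^{1/2},\ n^{1/2}(\sqrt Kv)^{1/4}\right\}\right).$$

We may assume $D_0>0$. Lemma 2.1 now gives $\Delta_t-\Delta_{t+1}\ge\Phi(\Delta_t)$, where

$$\Phi(v)=\frac{v^2}{4K\min\{\Psi(v),D_0\}^2}.$$

The function $\Phi$ is nondecreasing, so the integral of $1/\Phi$ over $[\Delta_{t+1},\Delta_t]$ is at least 1 whenever $\Delta_t>0$. Take $v_0=c\delta^2/\sqrt K$, with $c$ so small that $\Psi(v_0)\le\delta$. If $D_t>\delta$, then $\Delta_t>v_0$, and therefore

$$t\le\int_{v_0}^\infty\frac{dv}{\Phi(v)}\le CK\int_0^\infty\frac{\min\{v,D_0\}^2}{v^2}\,dv+CK^{3/2}\int_{c\delta^2}^\infty\frac{\min\{u,n\sqrt u\}}{u^2}\,du.$$

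The last two integrals equal $2D_0$ and $2+\log(n^2/(c\delta^2))$, which proves the bound. For the uniform start, $D_0\le\sum_k2\log\rho_k\le4\pi\sqrt K$ by (2.5). □

*Proof of Theorem 1.2, part 1* The graph of $r(\varepsilon)$ is semi-algebraic [5, §2]. A semi-algebraic function on a half-line is eventually bounded by a power of its argument [2, §2.6]. If $i$ is strictly above $j$, apply this fact to $(r_i/r_j-1)^{-1}$ as a function of $1/\varepsilon$. We obtain $q=q(A)$ such that $x_i^*-x_j^*>\varepsilon^q$ for all such pairs and all small $\varepsilon$. Now use Theorem 1.1 with $\delta=\varepsilon^q$ and $K=O(1/\varepsilon)$. □

## 3 Slow motion

Part 2 of Lemma 2.1 treats $W_i$ as a mass and $g_i$ as a force, with errors controlled by the gain in likelihood. Our use of it follows the spirit of the energy method of Bronsard and Kohn [4].

### 3.1 An example

*Proof of Theorem 1.2, part 2* Put $\lambda=\log(1/\varepsilon)$, $\sigma_{ij}=\sigma(x_i-x_j)$ and $T_i=\sum_{j=1}^6\tanh((x_i-x_j)/2)$. The masses are $W=(2,1,1,0,1,1)+5\varepsilon(1,\dots,1)$. By symmetry, $x_5=x_6$ at every step and at equilibrium. At such points,

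$$g_1=\sigma_{31}+\sigma_{41}-\varepsilon T_1,\qquad g_2=\sigma_{32}-\varepsilon T_2,\qquad g_4=-\sigma_{41}-\sigma_{43}-\varepsilon T_4,$$

$$g_5=2\varepsilon(\sigma_{35}+\sigma_{45}-\sigma_{51}-\sigma_{52}).\tag{3.1}$$

The quantity $g_1-g_2-\sigma_{41}$ has the sign of $x_2-x_1$. Hence $x_1^*>x_2^*$, and

$$g_1-g_2\le\sigma_{41}\qquad\text{whenever }x_1\ge x_2.\tag{3.2}$$

We first locate the equilibrium. There $\sigma_{31},\sigma_{32},\sigma_{43}\le5\varepsilon$, so $x_2^*>x_3^*>x_4^*$ and $\sigma_{41}=O(\varepsilon^2)$. By (3.1), $\sigma_{52}$ and $\sigma_{35}$ agree within a factor of 2. Their product is $O(\varepsilon)$, so all four terms $\sigma_{ij}$ in (3.1) are $O(\varepsilon^{1/2})$.

It follows that $T_1,T_2,-T_4\ge2$ for small $\varepsilon$, and hence that $\sigma_{31},\sigma_{32},\sigma_{43}\ge\varepsilon$. Thus $w_{13},w_{23},w_{34}\ge\varepsilon/2$, and

$$(x_i^*-x_5^*)_{i=1}^4=\left(\tfrac12,\tfrac12,-\tfrac12,-\tfrac32\right)\lambda+O(1).\tag{3.3}$$

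In particular, object 1 alone is first.

Next, we reduce the motion to one variable. By Lemma 2.1 and Theorem 1.1, $x^t$ converges to a maximizer of $F$. Normalize $x^*$ to be this limit, and put $y^t=x^t-x^*$, so that $|y_i^t|\le D_t$. Summing part 2 of Lemma 2.1 over the objects and over all steps from $t$ onwards gives

$$\Big|\sum_iW_iy_i^t\Big|\le\Delta_t.\tag{3.4}$$

Since $\Delta_0\le N\log2$, the case $t=0$ and (3.3) show that $x_5^*=-\lambda/6+O(1)$.

Set $t_0=\lceil\varepsilon^{-9/8}\rceil$ and $\eta=\varepsilon^{1/20}$. For $t\ge t_0$, Lemma 2.1 gives $\Delta_t=O(\lambda^2\varepsilon^{9/8})=O(\varepsilon\eta^2)$. By (2.2), the numbers $y_1^t,\dots,y_4^t$ then differ by $O(\eta)$. Since $W_1+\dots+W_4=4W_5$, (3.4) yields

$$y_i^t=-\tfrac12y_5^t+O(\eta)\qquad(1\le i\le4,\ t\ge t_0).\tag{3.5}$$

We now show that $y_5^t$ is large at step $t_0$ and decays slowly. Part 1 of Lemma 2.1 gives $x_i^t\ge x_i^*-x_1^*$, so $r_1^t,r_2^t\ge c$ for all $t$. By (3.1),

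$$\frac1{r_5^{t+1}}=\frac{1-g_5/W_5}{r_5^t}\le\frac1{r_5^t}+2\varepsilon\left(\frac1{r_1^t}+\frac1{r_2^t}\right)\le\frac1{r_5^t}+C\varepsilon.$$

Hence $x_5^{t_0}\ge-\lambda/8-O(1)$, and so $y_5^{t_0}\ge\lambda/24-O(1)>1$.

One step changes $y_5^t$ by $O(|g_5|)$, which is always $O(\varepsilon)$. Suppose that $t\ge t_0$ and $\eta\le y_5^t\le1$. By (3.5), each term in (3.1) differs from its equilibrium value by a factor $e^{O(y_5^t)}$. Since $g_5(x^*)=0$, we get $|g_5|=O(\varepsilon^{3/2}y_5^t)$, and so

$$y_5^{t+1}\ge(1-C\varepsilon^{3/2})\,y_5^t.$$

Let $t_1$ be the first step after $t_0$ at which $y_5^t\le\eta^{1/2}$. These estimates give

$$t_1\ge c\,\varepsilon^{-3/2}\lambda,\qquad y_5^{t_1}\ge\eta^{1/2}/2.$$

Finally, let $t_2=\lceil\varepsilon^{-7/4}\rceil$. By Theorem 1.1, $D_t\le\eta$ for $t\ge t_2$, so $t_1<t_2$. Part 2 of Lemma 2.1, (3.5) and $W_1-W_2=1$ imply

$$\sum_{t_1\le t<t_2}(g_1-g_2)(x^t)=\tfrac12y_5^{t_1}+O(\eta)\ge\varepsilon^{1/40}/5.$$

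If $x_1^t\ge x_2^t$ throughout this range, then (3.2), (3.3) and (3.5) would bound the sum by $O(t_2\varepsilon^2)=O(\varepsilon^{1/4})$. This is a contradiction for small $\varepsilon$. □

**Remark** An error in the ranking can last this long only between nearly equal strengths. Indeed, (2.1), Pinsker's inequality and Lemma 2.1 show that each fitted probability $\sigma(x_i^t-x_j^t)$ is within $D_0\sqrt{K/t}$ of its limit. Errors in the ratios of the strengths can be both large and long-lived, as we see next.

### 3.2 Continuation methods

In view of the continuation methods in [5, §4.1], one might hope to save time by lowering $\varepsilon$ gradually while running (1.1). Four objects suffice to show that this does not improve the exponent.

**Theorem 3.1** *Let $n=4$, and let the nonzero entries of $A$ be $a_{12}=a_{34}=a_{43}=1$. Run (1.1) from the uniform start, using $\varepsilon_t$ at step $t$, where $1\ge\varepsilon_0\ge\varepsilon_1\ge\dots>0$. Then*

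$$r_1^t/r_3^t\le C(1+t)^{1/3}.$$

*Consequently, for small $\varepsilon$, at least $c\,\varepsilon^{-3/2}$ steps are needed to find $r_1(\varepsilon)/r_3(\varepsilon)$ within a factor of 2, whatever the schedule.*

*Proof* Again $x_3=x_4$. Put $z=x_1-x_3$, $\ell=x_1-x_2$ and $f=\varepsilon(\sigma_{31}-\sigma_{23})$, so that $g_3=-2f$ and $g_1+g_2=4f$. At equilibrium, $f=0$ and $\sigma_{21}\le3\varepsilon$. Hence $\ell=2z$ and $e^{2z}\ge1/(3\varepsilon)-1$ there. The second assertion therefore follows from the first.

One step with parameter $\varepsilon\le1$ is given by

$$r_1^+=\frac{1+3\varepsilon}{\frac{1+2\varepsilon}{r_1+r_2}+\frac{4\varepsilon}{r_1+r_3}},\qquad r_2^+=\frac{3\varepsilon}{\frac{1+2\varepsilon}{r_1+r_2}+\frac{4\varepsilon}{r_2+r_3}},\qquad r_3^+=\frac{(1+3\varepsilon)r_3}{1+3\varepsilon+2f}.$$

These formulae preserve $r_2\le r_1$, and they give $r_1^+\le3r_1$ and $2/3\le r_3^+/r_3\le2$. Thus $\ell_t\ge0$ and $z_{t+1}\le z_t+2$. They also give

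$$r_2^+\ge\tfrac37\min\{\varepsilon r_1,r_3\}\ge\tfrac17\min\{\varepsilon r_1^+,r_3^+\}.\tag{3.6}$$

Since the schedule is nonincreasing, it follows that $\sigma_{23}\ge\frac18\min\{\varepsilon_te^{z_t},1\}$ at step $t$. If $z_t\ge3$ and $f_t>0$, this forces $\varepsilon_t<8e^{-2z_t}$. Hence $f_t\le8e^{-3z_t}$ when $z_t\ge3$, while $f_t\le1$ always.

Lowering $\varepsilon$ increases $F$. The likelihood is therefore nondecreasing along the whole run, and $-15\log2\le F\le0$. In particular, the errors $e_i^t$ have total at most $15\log2$, and $\varepsilon_tz_{t+1}\le15\log2$. With $\kappa_t=3\varepsilon_t/(1+6\varepsilon_t)$, part 2 of Lemma 2.1 yields

$$z_{t+1}-z_t\le\kappa_t(\ell_{t+1}-\ell_t)+6\max\{f_t,0\}+e_1^t+e_2^t.\tag{3.7}$$

Take $Y\ge R\ge3$. Suppose that $t$ is the first step with $z_t\ge Y+R$, and let $s$ be the last earlier step with $z_s\le Y$. Then $\kappa_s\le C/Y$. For $s\le p<t$, (3.6) gives $\ell_{p+1}\le\log(21/\kappa_p)+2Y+2$. Since $\kappa_p$ is nonincreasing, summation by parts shows that

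$$\sum_{p=s}^{t-1}\kappa_p(\ell_{p+1}-\ell_p)\le\int_0^{\kappa_s}\big(\log(21/\kappa)+2Y+2\big)\,d\kappa\le C.$$

Summing (3.7), we get $R\le C_1+48te^{-3Y}$, where $C_1\ge2$ is absolute. Choose $R=C_1+1$. For every $Y\ge R$, at least $e^{3Y}/48$ steps are then needed for $z$ to reach $Y+R$. This proves the theorem. □

## 4 Relaxation times

Let $L$ be the matrix of the quadratic form $Q$. In logarithmic variables, the linearization of (1.1) at $x^*$ is $I-\Lambda^{-1}L$ with $\Lambda=\operatorname{diag}(W_i)$ (compare [10]). Its eigenvalues lie in $[0,1]$, because $p(1-p)(u-v)^2\le pu^2+(1-p)v^2$ implies $Q(\varphi)\le\sum W_i\varphi_i^2$. Thus

$$\tau=\max_{\varphi\text{ nonconstant}}\ \frac{\min_{a}\sum_i\Lambda_{ii}(\varphi_i-a)^2}{Q(\varphi)}.\tag{4.1}$$

We prove the lower bound in Theorem 1.3 for every positive diagonal $\Lambda$ such that $I-\Lambda^{-1}L$ has no eigenvalue below $-1$. This condition implies $\Lambda_{ii}\ge L_{ii}/2$. The bound therefore applies also to gradient ascent with a constant step, and to the simultaneous versions of Newman's iterations [10, 12], whenever they are locally stable.

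*Proof of Theorem 1.3* Take $\varepsilon=1$, and put $H=\sum_{k=1}^{n-1}1/c_k$. Then $1/n\le H\le1$, and $H$ has order $(\log n)/n$.

We begin with the upper bound, in the notation of §2.2. Call gap $k$ *wide* if $e^{\ell_{k,k+1}}>(4K)^{1/4}$. Set $R_k=24\rho_k$ for wide gaps and $R_k=3K^{1/4}$ for the others. Then $(\varphi_k-\varphi_{k+1})^2\le R_kQ(\varphi)$ for every $\varphi$. This follows from the path in Lemma 2.2 in the first case, and from the pair $(k,k+1)$ in the second. By Lemma 2.4 and the Cauchy–Schwarz inequality,

$$(\operatorname{osc}\varphi)^2\le Q(\varphi)\sum_kR_k.$$

A bridge has length less than $\log(4K)$, so it spans at most three wide gaps. The sum of $N_k$ over the wide gaps is thus at most $3K$. By Lemma 2.2 and $K\ge n^6$,

$$\sum_kR_k\le48\sqrt{3KH}+3nK^{1/4}\le C\sqrt{KH}.$$

Since $\sum W_i=K$, (4.1) gives $\tau\le CK^{3/2}\sqrt H$.

For the lower bound, we prescribe the strengths and then construct the outcomes. Let $M\ge n^3$, and choose $x$ with gaps $\gamma_k=x_k-x_{k+1}$ given by

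$$\gamma_1=\gamma_{n-1}=0,\qquad e^{\gamma_k}=M/c_k\ge4n\quad(2\le k\le n-2).$$

Let $J=\{a:a\equiv2\pmod5,\ 2\le a\le n-6\}$. In the list $1,\dots,n$, make the replacement

$$(a+1,\ a+2,\ a+3,\ a+4)\ \longrightarrow\ (a+2,\ a+4,\ a+1,\ a+3)$$

for each $a\in J$. Regard the resulting list as a directed path. We call its steps $a+4\to a+1$ *upsets*. Every other step goes from some $k$ to $k+1$ or $k+2$.

For an initial segment $S$ of the path, put

$$f(S)=\sum_{i\in S,\ j\notin S}\tanh\frac{x_i-x_j}2.$$

This sum has at most three negative terms. If it has any, it also contains the four terms with $i\in\{1,2\}$ and $j\in\{n-1,n\}$, which are positive and have the largest absolute value. Hence $0\le f(S)\le c_{|S|}$.

For each step $i\to j$, set $a_{ij}=f(S)(1+e^{x_i-x_j})$, where $S$ is the initial segment ending at $i$. These comparisons contribute

$$f(S)-f(S\setminus\{i\})=\sum_k\tanh\frac{x_i-x_k}2$$

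to $g_i(x)$, which cancels the artificial contribution. Thus $x$ is the equilibrium.

The numbers $c_k$ and $c_m$ are comparable when $|k-m|$ is bounded. The $m$th step therefore has weight at most $CM^2/c_m$, and the total weight, including artificial comparisons, is at most $CM^2H$. Choose $M=c\sqrt{K/H}$ so that this total is at most $K/2$. The hypothesis $K\ge Cn^6$ ensures that $M\ge n^3$.

Now add equal amounts to $a_{12}$, $a_{21}$, $a_{n-1,n}$ and $a_{n,n-1}$ until $N=K$. The equilibrium is unchanged, and $L_{11},L_{nn}\ge K/16$.

Define $\varphi$ along the path by starting at 0 and adding $1/c_a$ at the upset $a+4\to a+1$. Every gap is within a bounded distance of $J$, so $\varphi_n-\varphi_1\ge cH$. The numerator of (4.1) is therefore at least $cKH^2$.

It remains to estimate $Q(\varphi)$. Among the real comparisons, only the upsets contribute. The upset at $a$ has weight at most $n^2$ and spans three nonzero gaps, so it contributes at most $e^{-\gamma_{a+1}}/c_a^2\le C/(Mc_a)$. For the artificial comparisons, we use

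$$e^{-(x_i-x_j)}\le8\cdot2^{-(j-i)}e^{-\gamma_k}\quad(i\le k<j),\qquad(\varphi_i-\varphi_j)^2\le(j-i)\sum_{k=i}^{j-1}(\varphi_k-\varphi_{k+1})^2.$$

Their contribution is thus at most $C\sum_ke^{-\gamma_k}(\varphi_k-\varphi_{k+1})^2$. Here $|\varphi_k-\varphi_{k+1}|=1/c_a$ if $a\le k\le a+4$ with $a\in J$, and the difference vanishes otherwise. Altogether $Q(\varphi)\le CH/M$, and so

$$\tau\ge cKMH\ge cK^{3/2}\sqrt H.\qquad\square$$

## 5 Related models

One could try to speed up the iteration by using different artificial comparisons, or to make each step cheaper by using fewer. Let $P=(p_{ij})$ be a fixed irreducible nonnegative matrix with zero diagonal, and put $b_{ij}=a_{ij}+\varepsilon p_{ij}$. No symmetry is assumed.

**Theorem 5.1** *Let $0\le s\le n-4$, and suppose that some object $u$ has $p_{uj}=p_{ju}=0$ for at least $s$ other objects $j$. There is $c_P>0$ such that, for every sufficiently large $K$, some nonnegative real outcome matrix with $N/\varepsilon=K$ gives (1.1) a relaxation time*

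$$\tau\ge c_PK^{(s+3)/2}.$$

*Proof* Take $\varepsilon=1$, and allow constants to depend on $P$. Label the other objects $v_0,\dots,v_{n-2}$ so that $v_1,\dots,v_s$ have no artificial comparisons with $u$. For large $M$, set

$$x_{v_k}=-\min\{k,s+2\}\log M,\qquad x_u=-\tfrac{s+1}2\log M.$$

The artificial contributions to $g(x)$ are bounded and sum to zero. They can therefore be cancelled by flows $f_{ij}\in[0,C]$ on the directed cycle

$$v_0\to v_1\to\dots\to v_{n-2}\to u\to v_0.$$

As in §4, put $a_{ij}=f_{ij}(1+e^{x_i-x_j})$ on this cycle, so that $x$ is the equilibrium. All these weights are $O(M)$, and the two that involve $u$ are $O(1)$.

Adding $m\sigma(x_i-x_j)$ to $a_{ij}$ and $m\sigma(x_j-x_i)$ to $a_{ji}$ does not change $g(x)$. Do this with $m=M$ for the pair $\{u,v_{n-2}\}$. Taking $M=cK$, we can then do it with some $m\ge M$ for $\{v_0,v_1\}$ so that $N=K$.

Now $W_u,W_{v_0}\ge M/2$. Every object compared with $u$ is at distance at least $\frac{s+1}2\log M$ from it, and $v_{n-2}$ is at distance $\frac{s+3}2\log M$. Hence $\sum_jw_{uj}\le CM^{-(s+1)/2}$. Taking $\varphi$ in (4.1) to be the indicator of $u$ proves the theorem. □

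The case $s=0$ shows that no fixed perturbation on four or more objects improves on the exponent $3/2$. The case $s=1$ shows that, on five or more objects, leaving out even one pair raises it to at least 2. In this sense, the perturbation of Conner and Grant is optimal.

Theorem 5.1 does not cover perturbations that depend on $A$ or that introduce a phantom object. Both were proposed in [5, §5], and they have since been studied by Yan [15] and Glickman [9], respectively. Our lower bounds also do not apply to Newton's method, although taking $\Lambda$ to be a multiple of the identity in §4 bounds from below the condition number of the linear systems it must solve near the maximizer.
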